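\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Wr}{W_{\mathrm{reg}}}
\newcommand{\Wf}{W_{\mathrm{free}}}

\title{On the Price of Well-Posedness in Squared-Loss Training with Bounded Labels for Conic Sums of Neural Networks and General Lipschitz Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether regularization can make the training of an underparameterized nonlinear model well-posed, and what this costs. The models are nonnegative combinations of $W$ copies of a bounded, Lipschitz, sign-symmetric unit, for example a deep network with weights in a ball. Labels lie in $[-1,1]$. For each accuracy $\varepsilon$, we construct a width $W$ and a regularizer, both independent of the data and of the sample size, with the following properties. For every data set, the minimizer is unique up to trivial symmetries, the trained function depends Lipschitz continuously on the inputs and labels, there are no spurious valleys, and the loss exceeds that of the best convex combination of units by at most $\varepsilon$. For ReLU networks of any depth (with biases encoded by a constant input), every local minimum is global. We also determine the least width at which such uniqueness is possible. Up to logarithmic factors in the width and the accuracy, it is the number $F(\varepsilon)$ of labels of size $\varepsilon$ that convex combinations of units can memorize. Without the uniqueness requirement, the same accuracy takes width $F(\sqrt\varepsilon)$ in the same sense, for coefficients of total size at most $1/\varepsilon$. Well-posedness therefore exactly doubles the growth exponent of the width, whatever the unit. The regularizer is nonconvex and nonsmooth, and no efficient algorithm is claimed.
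\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:1}

This paper is concerned with regularized training problems of the type
\begin{equation}\label{eq:P}
\min_{\alpha\in D_W}\ J_Z(\alpha):=\frac1{2n}\sum_{k=1}^n\big(\psi(\alpha,x_k)-y_k\big)^2+g(\alpha),
\qquad
\psi(\alpha,x):=\sum_{i=1}^W a_i\,\varphi(u_i,x).
\end{equation}
The data set is $Z=((x_k,y_k))_{k=1}^n$, with inputs $x_k\in X\subset\R^d$ and labels $y_k\in[-1,1]$. The \emph{unit} $\varphi(u,\cdot)$ is a given model with a parameter $u\in U\subset\R^p$. It may be a single neuron or a whole deep network. The unknown $\alpha=((a_i,u_i))_{i=1}^W$ ranges over $D_W:=([0,\infty)\times U)^W$. We call $W$ the \emph{width} and $g$ the \emph{regularizer}.

\citet{Christof2021} showed that, for $g=0$, an expressive conic scheme has nonunique and discontinuous best approximations as soon as $n$ is too large for all labels to be realizable. He also showed that Tikhonov terms do not in general restore uniqueness or remove spurious local minima. This raises two questions. Is ill-posedness an unavoidable companion of nonlinear approximation, or can a different regularizer remove it for all $n$ at once? If it can be removed, how much approximation power has to be given up?

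We answer both questions for every unit that is bounded, Lipschitz, and sign-symmetric. One regularizer makes \eqref{eq:P} well-posed for all data sets simultaneously and removes all spurious valleys. The price is that, up to logarithms, a width which allows an excess loss of $\varepsilon^2$ over the convex hull of the units now only guarantees an excess loss of $\varepsilon$. No training rule that depends continuously on the labels can do better.

Section~\ref{sec:2} describes the results and relates them to the literature. Section~\ref{sec:3} fixes the notation and collects entropy estimates. Section~\ref{sec:4} explains the construction on a small example. The general theorems are proved in Section~\ref{sec:5} and applied to neural networks in Section~\ref{sec:6}. Section~\ref{sec:7} discusses their limits.

\section{Overview of the Results and Their Context}\label{sec:2}

\subsection{Background}

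The discontinuity of best approximation by shallow networks was proved by \citet{Kainen1999}. It was extended to deep networks and abstract conic schemes by \citet{Christof2021} and \citet{ChristofKowalczyk2024}, who also showed that spurious local minima are ubiquitous.

The standard exact positive results for general data use a width that grows with $n$. A network with more neurons than samples has a redundant neuron, and this excludes spurious valleys, with or without weight decay \citep{Haeffele2017,Venturi2019,Wang2022}. \citet{Liang2021} give each of $n+1$ ReLU neurons its own weight decay coefficient and show that all local minima then have a small error under a margin assumption. \citet{Boursier2026} show that, under ordinary weight decay, a width of order $\min(n^d,2^n)$ can be needed before most activation regions contain a global minimum. Guarantees that do not involve $n$, such as those of \citet{Freeman2017} and \citet{Berner2019}, are approximate: they bound the height of barriers or the suboptimality of sufficiently wide local minima. None of these results gives a unique solution for all data.

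\subsection{Main Theorems on General Approximation Schemes}

Let $K$ be the convex hull of all units. A function is \emph{$\varepsilon$-accurate} for $Z$ if its loss exceeds the least loss in $K$ by at most $\varepsilon$. Let $F(\tau)$ be the largest $n$ for which there are $n$ inputs on which $K$ realizes all labels in $[-\tau,\tau]^n$. This is a quantitative relative of the realizability threshold in \citet[Section~6.2]{Christof2021}. We write $\ell:=(p+d)\log((p+d)\Lambda/\varepsilon)$, where $\Lambda$ is the Lipschitz constant of $\varphi$. Under Assumption~\ref{ass:1} below, and for $0<\varepsilon\le 1/16$, we prove the following.

\begin{itemize}
\item \textbf{(Well-Posedness for All Data Sets)} If $W\ge C\ell^6(1+F(c\varepsilon/\ell))$, there is a regularizer for which \eqref{eq:P} has, for every $Z$, only one solution up to the order of the units and the parameters of inactive units. The trained function is $\varepsilon$-accurate. Its values at the inputs are $1$-Lipschitz in the labels, and it is Lipschitz in the supremum norm with respect to the empirical distribution of the data. A width of $C\ell^9\varepsilon^{-2}$ always suffices. (See Theorem~\ref{th:main}.)

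\item \textbf{(Absence of Spurious Valleys)} For the same regularizer, each connected component of each sublevel set contains a global minimizer. A local minimizer that remains one when inactive units may be reactivated anywhere in $U$ is global. (See Definition~\ref{def:cone} and Theorem~\ref{th:main}.)

\item \textbf{(The Price of Well-Posedness)} Let $\Wr(\varepsilon)$ be the least width at which some regularizer gives unique and $\varepsilon$-accurate fitted values for all data. Let $\Wf(\varepsilon)$ be the least width at which $\varepsilon$-accurate parameters with $\sum_i a_i\le1/\varepsilon$ always exist. Up to powers of $\ell$ in front of $F$ and in its argument,
\[
\Wr(\varepsilon)\approx 1+F(\varepsilon),\qquad \Wf(\varepsilon)\approx 1+F(\sqrt\varepsilon).
\]
In particular, the growth exponent of $\Wr$ is exactly twice that of $\Wf$. The lower bound on $\Wr$ holds for every training rule that is continuous in the labels. (See Proposition~\ref{prop:lower} and Theorem~\ref{th:price}.)
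\end{itemize}

\subsection{Consequences for Deep and Shallow Neural Networks}

After rescaling, these results apply to units that are networks of any depth with Lipschitz activations, a linear output layer, and weights in a ball. For the ReLU activation, they give more.

\begin{itemize}
\item \textbf{(No Spurious Local Minima at Any Depth)} Take a fully connected ReLU network whose biases are encoded by a constant input, and widen its hidden layers by a factor $W$ as above. There is a continuous coercive regularizer such that, for every data set, all local minimizers are global and represent the same $\varepsilon$-accurate function. (See Corollary~\ref{cor:deep}.)

\item \textbf{(Sharp Exponents for One Hidden Layer)} For ReLU neurons on the unit ball of $\R^d$, with $d$ fixed, $\Wr(\varepsilon)$ equals $\varepsilon^{-2d/(d+3)}$ and $\Wf(\varepsilon)$ equals $\varepsilon^{-d/(d+3)}$ up to logarithmic factors. (See Corollary~\ref{cor:shallow}.)
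\end{itemize}

\subsection{Contribution and Relation to Earlier Work}

The results of \citet{Christof2021} link expressiveness to instability for a fixed training problem. We optimize over all regularizers and identify the resulting trade-off, up to logarithms, for every unit. To our knowledge, neither this trade-off nor a regularizer that gives exact uniqueness for general nonlinear units at a sample-independent width has appeared before.

The closest results on stability belong to the theory of widths. \citet{DHM1989} bound continuous parameter selections by the Borsuk--Ulam theorem, and our lower bound adapts their argument. \citet{CDPW2022} relate Lipschitz widths to entropy numbers. There, the targets lie in a compact class and the encoder and decoder may be designed freely. Here, the labels are arbitrary in $[-1,1]$, the scheme is prescribed, and the parameters must minimize one regularized loss. \citet{Yarotsky2018} found a factor of two between the rates of continuous and discontinuous weight selection for very deep ReLU networks. That factor comes from bit extraction. Ours comes from labels far from $K$ and is present for every unit.

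Several ingredients of the construction are known. That an inactive unit certifies global optimality is the principle of \citet{Haeffele2017}. That unequal coefficients force an inactive unit is the idea of \citet{Liang2021}. Random weights in an $\ell^1$ penalty appear in \citet{Meinshausen2010}, and an added quadratic term in \citet{Zou2005}. We control near ties by the memorylessness of exponential variables, as \citet{MPX2013} do for graph decompositions. Lemma~\ref{lem:sparse} combines Maurey's sampling argument \citep[see][]{Barron1993} with the partial colouring method of \citet{Beck1981}. The new step is to bound the number of near ties for all residuals of all data sets at once, and to use a ladder of prices that turns this bound into exact optimality for a strongly convex problem.

\section{Notation and Preliminaries}\label{sec:3}

The letters $c,C$ denote positive absolute constants that may change from line to line. The Euclidean norm is $|\cdot|$ and the $\ell^1$ norm is $|\cdot|_1$.

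\begin{assumption}[Standing Assumptions]\label{ass:1}
The set $X$ is a nonempty compact subset of the closed unit ball of $\R^d$. The set $U$ is the closed unit ball or the unit sphere of $\R^p$, $p\ge2$, with its geodesic distance $\rho$. The function $\varphi\colon U\times X\to[-1,1]$ has the following properties.
\begin{enumerate}[label=\Roman*)]
\item (Lipschitz continuity) There is a $\Lambda\ge1$ with $|\varphi(u,x)-\varphi(u',x')|\le\Lambda(\rho(u,u')+|x-x'|)$ for all arguments.
\item (Sign symmetry) For each $u\in U$, there is a $u'\in U$ with $\varphi(u',\cdot)=-\varphi(u,\cdot)$.
\end{enumerate}
Further, $0<\varepsilon\le1/16$ and $\ell:=(p+d)\log((p+d)\Lambda/\varepsilon)$.
\end{assumption}

For $0<\delta\le1$, a volume comparison shows that $\delta$-separated subsets of $U$ and $X$ have at most $(5/\delta)^p$ and $(5/\delta)^d$ points, respectively.

A \emph{data set} is any $Z\in(X\times[-1,1])^n$ with $n\in\mathbb N$. We identify a function on $X$ with its vector of values at the inputs when convenient, and put
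\[
\langle y,y'\rangle:=\frac1n\sum_{k=1}^ny_ky_k',\qquad \|y\|^2:=\langle y,y\rangle,\qquad L_Z(f):=\tfrac12\|f-y\|^2 .
\]
We write $P_Z$ for the empirical measure of $Z$. The distance $d_1(Z,Z')$ is the $1$-Wasserstein distance between $P_Z$ and $P_{Z'}$ for the metric $|x-x'|+|y-y'|$. A \emph{regularizer} is a continuous function $g\colon D_W\to[0,\infty)$ with compact sublevel sets. For every regularizer, \eqref{eq:P} has a solution. The $i$-th unit is \emph{active} if $a_i>0$.

\begin{definition}[Cone-Local Minimizers]\label{def:cone}
A point $\alpha\in D_W$ is a \emph{cone-local minimizer} of $J_Z$ if there is an $\eta>0$ such that $J_Z(\alpha')\ge J_Z(\alpha)$ whenever $|a_i'-a_i|<\eta$ for all $i$ and $\rho(u_i',u_i)<\eta$ for all $i$ with $a_i>0$.
\end{definition}

Global minimizers are cone-local. If $U$ is the sphere and $J_Z$ does not depend on the $u_i$ of inactive units, then the cone-local minimizers are exactly the ordinary local minimizers in the coordinates $z_i=a_i^{1/q}u_i\in\R^p$, for any $q>0$.

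\begin{definition}[Convex Hulls, Capacity, and Entropy]
Let
\[
K:=\conv\{\varphi(u,\cdot):u\in U\},\qquad K^*:=\conv\{\pm\varphi(\cdot,x):x\in X\}.
\]
A function $f$ is \emph{$\varepsilon$-accurate} for $Z$ if $L_Z(f)\le\inf_KL_Z+\varepsilon$. For $\tau>0$, let $F(\tau)$ be the supremum of all $n\ge0$ for which there are $x_1,\dots,x_n\in X$ with
\[
[-\tau,\tau]^n\subset\{(f(x_1),\dots,f(x_n)):f\in K\}.
\]
Let $H(\tau)$ be the logarithm of the least number of closed supremum-norm balls of radius $\tau$ that cover $K$. Define $F^*$ and $H^*$ in the same way for the class $K^*$ of functions on $U$.
\end{definition}

Both classes are convex and symmetric, and their elements are $\Lambda$-Lipschitz and bounded by one.

Recall that a class \emph{$\tau$-shatters} the points $x_1,\dots,x_n$ if there are levels $s_k$ such that, for every $\sigma\in\{\pm1\}^n$, some member $f_\sigma$ satisfies $\sigma_k(f_\sigma(x_k)-s_k)\ge\tau$ for all $k$. For a convex symmetric class, the members $(f_\sigma-f_{-\sigma})/2$ do the same with $s_k=0$. The convex hull of their value vectors then has a support function of at least $\tau|\cdot|_1$, so it contains $[-\tau,\tau]^n$. Hence, $F$ and $F^*$ are the fat-shattering dimensions of $K$ and $K^*$.

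We use the following theorem of \citet{ABCH1997}, see also \citet[Theorem~12.8]{AB1999}. Let $0<\tau\le1$. If a class of $[-1,1]$-valued functions on $M$ points cannot $(\tau/4)$-shatter more than $f$ of them, then it is covered by at most
\begin{equation}\label{eq:ABCH}
\exp\big(C(1+f)\log^2(2M/\tau)\big)
\end{equation}
supremum-norm balls of radius $\tau$.

\begin{lemma}[Capacity Controls Both Entropies]\label{lem:entropy}
For $0<\tau\le1$,
\begin{align}
F(\tau)&\le 8p\,\tau^{-2}\log(10\Lambda/\tau),\label{eq:F}\\
H(\tau)&\le Cd^2\log^2(2\Lambda/\tau)\,\big(1+F(c\tau)\big),\label{eq:H}\\
H^*(\tau)&\le Cp^2d^2\log^4(2\Lambda/\tau)\,\big(1+F(c\tau)\big).\label{eq:Hstar}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $K$ realizes $[-\tau,\tau]^n$ on $n$ inputs. Take a $\tau/(2\Lambda)$-net of $U$ with at most $(10\Lambda/\tau)^p$ points. For every $\sigma\in\{\pm1\}^n$, some $u\in U$ satisfies $\langle\sigma,\varphi(u,\cdot)\rangle\ge\tau$, so some net point achieves at least $\tau/2$. For uniformly random $\sigma$, Hoeffding's inequality gives $1\le(10\Lambda/\tau)^pe^{-n\tau^2/8}$. This proves \eqref{eq:F}.

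Next, restrict $K$ to a $\tau/(4\Lambda)$-net of $X$ and apply \eqref{eq:ABCH} with radius $\tau/4$. Two functions in the same ball differ by at most $\tau$ on $X$. This proves \eqref{eq:H}. The same argument for $K^*$ gives
\begin{equation}\label{eq:HF}
H^*(\tau)\le Cp^2\log^2(2\Lambda/\tau)\,\big(1+F^*(\tau/16)\big).
\end{equation}

Finally, suppose that $K^*$ realizes $[-\tau,\tau]^n$ on $u_1,\dots,u_n$. Given $\xi\in\R^n$, choose $h\in K^*$ with $h(u_i)=\tau\operatorname{sgn}\xi_i$. Then
\[
\tau|\xi|_1=\sum_i\xi_ih(u_i)\le\sup_{x\in X}\Big|\sum_i\xi_i\varphi(u_i,x)\Big|.
\]
By volume, the unit ball of $|\cdot|_1$ contains $2^n$ points with mutual distances of at least $1/2$. They yield $2^n$ elements of $K$ with mutual distances of at least $\tau/2$. Thus $F^*(\tau)\log2\le H(\tau/5)$. Combining this with \eqref{eq:H} and \eqref{eq:HF} proves \eqref{eq:Hstar}.
\end{proof}

\section{A Model Problem}\label{sec:4}

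Let the units be $\pm e_1,\dots,\pm e_N$, where $e_0,\dots,e_N$ are orthonormal, and let $\|y\|\le1$. The best approximation of width $W$ keeps the $W$ largest coefficients of $y$, and it jumps when two of them tie for the last place. Now add the penalty $\lambda\sum_ia_i$. Without a limit on the width, the problem is convex, and its solution only uses coefficients of modulus greater than $\lambda$. There are at most $\lambda^{-2}$ of those. For $W\ge\lambda^{-2}$, the limit on the width is therefore irrelevant and the fit is unique, however large $N$ is.

This fails for correlated units. Take the units $(e_0+e_j)/\sqrt2$, $j=1,\dots,N$, and the label $y=e_0$. For coefficients $\gamma_j\ge0$ with sum $s$, the objective is
\[
\tfrac12\big(s/\sqrt2-1\big)^2+\tfrac14|\gamma|^2+\lambda s.
\]
If $\lambda<1/\sqrt2$, it is best to spread a positive mass evenly over as many units as possible. For every $W<N$, there are then $\binom NW$ optimal fits.

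Our regularizer has three ingredients. First, the price of a unit depends on $u$ in a random way. This ensures that only a few units can be nearly tied for the best ratio of benefit to price, whatever the residual. Second, the $W$ slots are divided into tiers of slowly increasing price. The last fully used tier would consist of many nearly tied units, so no tier can be full. The cheapest tier then has a free slot, which certifies global optimality. Third, a small quadratic term merges duplicate units and makes the coefficients unique.

\section{Analysis in the Abstract Setting}\label{sec:5}

\subsection{Construction of the Regularizer}

Put $\lambda:=\varepsilon/3$ and $\delta:=\lambda/(3\Lambda)$. Let $\{v_1,\dots,v_N\}$ be a maximal subset of $U$ with mutual distances of at least $\delta$. Each point of $U$ is then within $\delta$ of some $v_j$. Define
\begin{equation}\label{eq:constants}
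\begin{gathered}
\beta:=\frac{\log2}{\log(4N)}\le\frac12,\qquad \mu:=\beta\lambda^2,\qquad
B:=\Big\lceil\frac{\log(1/\lambda)}\beta\Big\rceil,\qquad \kappa_b:=\lambda e^{\beta b}\quad(0\le b\le B),\\
S:=\big\lceil55\big(H^*(\beta\lambda/2)+\log(4B)\big)\big\rceil,\qquad W_0:=BS.
\end{gathered}
\end{equation}
Note that $\kappa_B\ge1$. Since $N\le(5/\delta)^p$, we have $1/\beta\le C\ell$ and $B\le C\ell^2$. Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:W0}
W_0\le C\ell^6\big(1+F(c\varepsilon/\ell)\big)\le C\ell^9\varepsilon^{-2}.
\end{equation}

\begin{lemma}[Prices with Few Near Ties]\label{lem:ties}
There are $w_1,\dots,w_N\in[1,2]$ such that the following holds for all $h\in K^*$ and all $b\in\{0,\dots,B-1\}$:
\begin{equation}\label{eq:ties}
h(v_j)\le e^{2\beta}\kappa_bw_j\ \text{ for all }j
\qquad\Longrightarrow\qquad
\#\{j:h(v_j)\ge\kappa_bw_j\}<S.
\end{equation}
\end{lemma}

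\begin{proof}
Let $E_1,\dots,E_N$ be independent exponential variables with mean one, and set $w_j:=2e^{-\beta E_j}$. The probability that some $w_j$ is less than one is at most $Ne^{-\log(4N)}=1/4$.

Fix a cover of $K^*$ by $\exp H^*(\beta\lambda/2)$ balls of radius $\beta\lambda/2$. Suppose that all $w_j\ge1$ and that \eqref{eq:ties} fails for some $h$ and $b$. Let $h'$ be the centre of a ball that contains $h$, and put
\[
\xi_j:=\frac1\beta\log\frac{h'(v_j)}{\kappa_bw_j},
\]
with $\xi_j:=-\infty$ if $h'(v_j)\le0$. We have $|h(v_j)-h'(v_j)|\le\beta\kappa_bw_j/2$. Since $e^{2\beta}+\beta/2\le e^{3\beta}$ and $1-\beta/2\ge e^{-\beta}$, it follows that
\begin{equation}\label{eq:event}
\xi_j\le3\ \text{ for all }j,\qquad \#\{j:\xi_j\ge-1\}\ge S.
\end{equation}

For a fixed pair $(h',b)$, each finite $\xi_j$ equals $E_j$ plus a constant. For every real $t$, we have $\mathbb P(E_j>t+4\mid E_j\ge t)\ge e^{-4}$. Condition on the set $\{j:\xi_j\ge-1\}$. By independence, \eqref{eq:event} has probability at most $(1-e^{-4})^S\le e^{-S/55}$. By the choice of $S$, the sum of these probabilities over all pairs $(h',b)$ is at most $1/4$. The random prices thus have the asserted properties with probability at least $1/2$.
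\end{proof}

Fix such prices and define
\[
w(u):=\min_j\big(w_j+\rho(u,v_j)/\delta\big),\qquad \chi(u,u'):=\max\big(0,1-\rho(u,u')/\delta\big).
\]
Then $1\le w\le3$, $w(v_j)=w_j$, and $\chi(v_j,v_{j'})=0$ for $j\ne j'$. Given $W\ge W_0$, split $\{1,\dots,W\}$ into \emph{tiers} $0,\dots,B-1$ with at least $S$ indices each. Let $b(i)$ be the tier of $i$. The regularizer is
\begin{equation}\label{eq:g}
g(\alpha):=\sum_{i=1}^W\kappa_{b(i)}w(u_i)\,a_i+\frac\mu2\sum_{i=1}^Wa_i^2+2\mu\sum_{i<l}\chi(u_i,u_l)\,a_ia_l .
\end{equation}
It is continuous, it is at least $\lambda\sum_ia_i$, and it does not depend on the $u_i$ of inactive units. No data set was used to define it.

\subsection{Uniqueness, Stability, and the Optimization Landscape}

For $\gamma\in[0,\infty)^N$, let $f_\gamma:=\sum_j\gamma_j\varphi(v_j,\cdot)$ and
\[
G_Z(\gamma):=L_Z(f_\gamma)+\lambda\sum_jw_j\gamma_j+\frac\mu2|\gamma|^2 .
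\]
This function is strongly convex, so it has a unique minimizer $\gamma^Z$ on $[0,\infty)^N$. We write $f_Z:=f_{\gamma^Z}$. The next proposition identifies the nonconvex problem \eqref{eq:P} with this convex problem.

\begin{proposition}[Structure of Cone-Local Minimizers]\label{prop:structure}
Let $W\ge W_0$, let $g$ be given by \eqref{eq:g}, and let $\alpha$ be a cone-local minimizer of $J_Z$ for some data set $Z$. Then the active pairs $(a_i,u_i)$ are exactly the pairs $(\gamma^Z_j,v_j)$ with $\gamma_j^Z>0$, each occurring once. They all lie in tier $0$. Moreover, $J_Z(\alpha)=G_Z(\gamma^Z)$ and $\sum_ia_i\le1/(4\lambda)$.
\end{proposition}

\begin{proof}
Write $f:=\psi(\alpha,\cdot)$, $r:=y-f\in\R^n$, and $h(u):=\langle r,\varphi(u,\cdot)\rangle$.

\emph{Step 1: a priori bounds.} Multiply all $a_i$ by $t$ and differentiate $J_Z$ at $t=1$. The derivative vanishes and the three sums in \eqref{eq:g} are nonnegative, so $\langle r,f\rangle\ge\lambda\sum_ia_i\ge0$. Since
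\[
1\ge\|y\|^2=\|r\|^2+\|f\|^2+2\langle r,f\rangle\ge4\langle r,f\rangle,
\]
we obtain
\begin{equation}\label{eq:apriori}
\|r\|\le1,\qquad \sum_ia_i\le\frac1{4\lambda}.
\end{equation}
In particular, $\frac1n\sum_k|r_k|\le1$, and therefore $h\in K^*$.

\emph{Step 2: active units lie on the net.} Suppose that $a_i>0$ and $u_i\notin\{v_1,\dots,v_N\}$. Move $u_i$ a small distance $t$ along a shortest path towards a point $v_j$ that attains the minimum in $w(u_i)$. The first sum in \eqref{eq:g} decreases by at least $\lambda a_it/\delta=3\Lambda a_it$. By \eqref{eq:apriori}, the loss increases by at most $\Lambda a_it+\frac12(\Lambda a_it)^2$, and the last term of \eqref{eq:g} increases by at most
\[
2\mu a_i\cdot\frac1{4\lambda}\cdot\frac t\delta=\frac32\beta\Lambda a_it\le\Lambda a_it .
\]
So $J_Z$ decreases for small $t>0$, a contradiction.

\emph{Step 3: active units are distinct.} Suppose that $i\ne l$ are active and $u_i=u_l$. Replace $(a_i,a_l)$ by $(a_i+t,a_l-t)$. The loss does not change, and neither does the total interaction with the other units. The objective is thus a quadratic polynomial in $t$ with leading coefficient $\mu-2\mu<0$. It has no local minimum at $t=0$, a contradiction.

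Put $\gamma_j:=a_i$ if the active unit $i$ sits at $v_j$, and $\gamma_j:=0$ if no active unit does. By Steps 2 and 3, $f=f_\gamma$ and the last term of \eqref{eq:g} vanishes.

\emph{Step 4: first-order conditions.} If the active unit $i$ sits at $v_j$, then differentiating in $a_i$ and using \eqref{eq:apriori} gives
\begin{equation}\label{eq:active}
h(v_j)=\kappa_{b(i)}w_j+\mu\gamma_j,\qquad 0<\mu\gamma_j\le\beta\lambda/4 .
\end{equation}
Suppose now that tier $b$ contains an inactive unit. Activating it at an unoccupied net point shows that
\begin{equation}\label{eq:inactive}
h(v_j)\le\kappa_bw_j\qquad\text{whenever }\gamma_j=0.
\end{equation}
Moreover, no tier above $b$ contains an active unit. Indeed, let unit $l$ be active at $v_j$ with $b(l)>b$. Place the inactive unit at $v_j$ and transfer a mass $t$ from unit $l$ to it. The derivative of the objective at $t=0$ is
\[
(\kappa_b-\kappa_{b(l)})w_j+\mu\gamma_j\le-\beta\lambda+\beta\lambda/4<0,
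\]
which is impossible.

\emph{Step 5: tier $0$ is not full.} Let $b$ be the first tier with an inactive unit, and let $b:=B$ if all units are active. Then
\[
h(v_j)\le e^\beta\kappa_bw_j\qquad\text{for all }j.
\]
For $b<B$, this follows from Step 4. For $b=B$, it follows from $|h|\le1\le\kappa_B$. Suppose that $b\ge1$. Then $h(v_j)\le e^{2\beta}\kappa_{b-1}w_j$ for all $j$. All units of tier $b-1$ are active, so Step 3 and \eqref{eq:active} give at least $S$ distinct indices $j$ with $h(v_j)\ge\kappa_{b-1}w_j$. This contradicts Lemma~\ref{lem:ties}. Hence $b=0$.

By Step 4, all active units now lie in tier $0$, so $J_Z(\alpha)=G_Z(\gamma)$. Since $\kappa_0=\lambda$, the relations \eqref{eq:active} and \eqref{eq:inactive} are the Karush--Kuhn--Tucker conditions for $G_Z$ on $[0,\infty)^N$. Therefore $\gamma=\gamma^Z$.
\end{proof}

\begin{theorem}[Well-Posed Training at a Sample-Independent Width]\label{th:main}
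Let Assumption~\ref{ass:1} hold. Let $W\ge W_0$, where $W_0$ is defined in \eqref{eq:constants} and bounded in \eqref{eq:W0}, and let $g$ be given by \eqref{eq:g}. Then the following holds for all data sets $Z,Z'$ of any sizes with labels in $[-1,1]$.
\begin{enumerate}[label=\roman*)]
\item\label{it:unique} \emph{(Uniqueness)} Any two solutions of \eqref{eq:P} agree up to the order of the units and the $u_i$ of inactive units. All solutions represent the function $f_Z$ on $X$ and satisfy $\sum_ia_i\le1/\varepsilon$.
\item\label{it:land} \emph{(Landscape)} Every cone-local minimizer of $J_Z$ is global. Every connected component of every set $\{J_Z\le t\}$ contains a global minimizer.
\item\label{it:stable} \emph{(Stability)} If $Z$ and $Z'$ have the same inputs and the labels $y$ and $y'$, then $\|f_Z-f_{Z'}\|\le\|y-y'\|$. For arbitrary $Z$ and $Z'$,
\[
\sup_{x\in X}|f_Z(x)-f_{Z'}(x)|\le|\gamma^Z-\gamma^{Z'}|_1\le C\ell\Lambda W\varepsilon^{-3}\,d_1(Z,Z').
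\]
\item\label{it:acc} \emph{(Accuracy)} For all $t\ge0$ and $f\in tK$, we have $L_Z(f_Z)\le L_Z(f)+\varepsilon t$. In particular, $f_Z$ is $\varepsilon$-accurate.
\end{enumerate}
\end{theorem}

\begin{proof}
A global minimizer exists and is cone-local. By Proposition~\ref{prop:structure}, all cone-local minimizers have the same objective value and the same active pairs. This proves \ref{it:unique} and the first claim of \ref{it:land}.

Let $A$ be a connected component of $\{J_Z<t'\}$ for some $t'$. It is relatively open in $D_W$, and its closure is compact. The minimum of $J_Z$ over the closure is less than $t'$, so it is attained at some $\alpha\in A$. Changing the $u_i$ of the inactive units of $\alpha$ produces a compact connected set on which $J_Z$ is constant. This set lies in $A$, and so does a uniform neighbourhood of it. Hence $\alpha$ is cone-local and thus global.

Now let $J_Z(\alpha_0)\le t$. For $t'>t$, let $A_{t'}$ be the component of $\{J_Z<t'\}$ that contains $\alpha_0$. The closures of these sets are nested, compact, and connected, and each meets the compact set of global minimizers. Their intersection is therefore a connected subset of $\{J_Z\le t\}$ that contains $\alpha_0$ and a global minimizer. This completes \ref{it:land}.

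For \ref{it:stable}, write $\gamma:=\gamma^Z$ and $\gamma':=\gamma^{Z'}$. Adding the optimality conditions $\nabla G_Z(\gamma)\cdot(\gamma'-\gamma)\ge0$ and $\nabla G_{Z'}(\gamma')\cdot(\gamma-\gamma')\ge0$ gives
\begin{equation}\label{eq:VI}
\|f_Z-f_{Z'}\|^2+\mu|\gamma-\gamma'|^2\le\sum_j(\gamma_j-\gamma_j')\int\big(f_{Z'}(x)-y\big)\varphi(v_j,x)\,d(P_{Z'}-P_Z)(x,y),
\end{equation}
where the norm refers to the inputs of $Z$. If the inputs agree, the right-hand side equals $\langle y-y',f_Z-f_{Z'}\rangle$, and the first estimate follows. In general, $|\gamma'|_1\le1/(4\lambda)$ implies that each integrand is Lipschitz with constant $\Lambda(1+1/(2\lambda))\le\Lambda/\lambda$. The vector $\gamma-\gamma'$ has at most $2W$ nonzero entries. So \eqref{eq:VI} yields
\[
|\gamma-\gamma'|_1^2\le2W|\gamma-\gamma'|^2\le\frac{2W\Lambda}{\mu\lambda}\,d_1(Z,Z')\,|\gamma-\gamma'|_1 .
\]
Since $\mu\lambda=\beta\varepsilon^3/27$, $1/\beta\le C\ell$, and $|\varphi|\le1$, this proves \ref{it:stable}.

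Finally, let $r$ and $h$ be as in the proof of Proposition~\ref{prop:structure} for a global minimizer. By \eqref{eq:active}, \eqref{eq:inactive}, and the Lipschitz continuity of $h$,
\[
\sup_Uh\le2\lambda+\beta\lambda/4+\Lambda\delta\le3\lambda=\varepsilon .
\]
Thus $\langle r,f\rangle\le\varepsilon t$ for $f\in tK$. Step 1 of that proof gives $\langle r,f_Z\rangle\ge0$. By convexity,
\[
L_Z(f)\ge L_Z(f_Z)-\langle r,f-f_Z\rangle\ge L_Z(f_Z)-\varepsilon t,
\]
which is \ref{it:acc}.
\end{proof}

\begin{remark}
Part \ref{it:stable} controls the trained function on unseen inputs as well. For example, replacing one sample changes $f_Z$ by $O(1/n)$ uniformly on $X$, with a constant that does not depend on the data.
\end{remark}

\subsection{The Width That Well-Posedness Requires}

We next show that the width in Theorem~\ref{th:main} cannot be reduced much, even if one only asks for continuity in the labels and allows an arbitrary training rule.

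\begin{proposition}[Lower Bound for Continuous Training Rules]\label{prop:lower}
Suppose that, for every $n$ and every choice of $n$ inputs, there is a continuous map $R\colon[-1,1]^n\to\R^n$ such that each $R(y)$ is the vector of values of some $\psi(\alpha,\cdot)$, $\alpha\in D_W$, that is $\varepsilon$-accurate for the labels $y$. Then
\[
F(5\varepsilon)\le4(p+1)W+2 .
\]
\end{proposition}

\begin{proof}
Put $m:=(p+1)W$, $\tau:=5\varepsilon$, and $n:=F(\tau)$, and suppose that $n>4m+2$. Choose $n$ inputs on which $K$ realizes $[-\tau,\tau]^n$.

Let $V\subset\R^n$ consist of the values at $1,\dots,n$ of the polynomials of degree at most $2m+1$. Then $\dim V=2m+2$, and each nonzero $v\in V$ has at least $n-2m-1>n/2$ nonzero entries. By compactness, there is a $\theta>0$ such that each unit vector $v\in V$ has more than $n/2$ entries of modulus at least $\theta$. Let $y(v)$ be obtained from $v/\theta$ by truncating each entry to $[-1,1]$. The map $v\mapsto y(v)$ is odd and continuous on the unit sphere of $V$, and $\|y(v)\|^2\ge1/2$.

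Let $\Delta\subset\R^n$ be the set of nonzero differences of two value vectors of width $W$. There is a linear map $\pi\colon\R^n\to\R^{2m+1}$ with no zero on $\Delta$. To see this, note that $\Delta$ lies in a locally Lipschitz image of a subset of $\R^{2m}$. It is thus a countable union of sets that are bounded away from zero and can be covered by $O(\eta^{-2m})$ balls of radius $\eta$. A matrix with independent uniform entries in $[-1,1]$ has a zero in one given such ball with probability $O(\eta^{2m+1})$. Letting $\eta\to0$ shows that almost every matrix is suitable.

Apply the Borsuk--Ulam theorem to $v\mapsto\pi R(y(v))$ on the $(2m+1)$-dimensional unit sphere of $V$. We obtain $y=y(v)$ with $\pi R(y)=\pi R(-y)$, and hence $R(y)=R(-y)$. After replacing $y$ by $-y$ if necessary, we have $\langle R(y),y\rangle\le0$. The loss of $R(y)$ is then at least $\frac12\|y\|^2$. On the other hand, $K$ realizes $\tau y$, whose loss is $\frac12(1-\tau)^2\|y\|^2$. The difference is at least $\frac\tau2\|y\|^2\ge\tau/4>\varepsilon$, a contradiction.
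\end{proof}

Without continuity, far fewer units suffice. The reason is that, for fixed labels, one can choose the sign of each rounding step so that its first-order effect on the loss is favourable.

\begin{lemma}[Sparsification with a Quadratic Error]\label{lem:sparse}
Let $0<\tau\le1/2$, let $Z$ be a data set, and let $f\in K$. There is a convex combination $f'$ of at most $C(1+H(\tau))\log(1/\tau)$ units with
\[
L_Z(f')\le L_Z(f)+C\tau^2\log^2(1/\tau).
\]
\end{lemma}

\begin{proof}
Draw $s:=\lceil\tau^{-2}\rceil$ units independently from the probability vector that represents $f$. Their average has an expected loss of at most $L_Z(f)+1/(2s)$. Fix a draw that satisfies this bound.

We modify this combination so that the total weight remains one and every weight has the form $2^l/s$. We call $l$ the level of the term, and treat the levels $l=0,1,\dots,\lfloor\log_2s\rfloor$ in increasing order.

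Suppose that the current level has $M'\ge5H(\tau)+21$ terms. Select an even number $M\in\{M'-1,M'\}$ of them. For each subset $A$ of $M/2$ selected terms, let $f_A\in K$ be their weighted sum. There are at least $2^M/(M+1)$ such subsets. So one ball of radius $\tau$ contains $f_A$ for at least $2^Me^{-H(\tau)}/(M+1)$ of them. Since $M\ge5H(\tau)+20$, this number exceeds $2^{0.47M}$, which bounds the size of a Hamming ball of radius $M/10$. Hence there are $A,A'$ with
\[
|A\triangle A'|>M/10,\qquad \sup_X|f_A-f_{A'}|\le2\tau .
\]

Add $\pm(f_A-f_{A'})$ to the current function, choosing the sign for which the linear term in the change of the loss is nonpositive. The loss increases by at most $2\tau^2$. One of the equally large sets $A\setminus A'$ and $A'\setminus A$ is deleted, and the other moves up one level. The total weight is unchanged, and the current level loses at least $M'/11$ terms.

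After at most $11\log s$ such steps, the level has fewer than $5H(\tau)+21$ terms. Summing the number of terms and the increase of the loss over the levels proves the lemma.
\end{proof}

\begin{definition}[The Two Widths]
Let $\Wr(\varepsilon)$ be the least $W\ge1$ for which there is a regularizer such that, for every data set, all solutions of \eqref{eq:P} have the same values at the inputs and are $\varepsilon$-accurate. Let $\Wf(\varepsilon)$ be the least $W\ge1$ such that, for every data set, there is an $\alpha\in D_W$ with $\sum_ia_i\le1/\varepsilon$ for which $\psi(\alpha,\cdot)$ is $\varepsilon$-accurate.
\end{definition}

\begin{theorem}[The Price of Well-Posedness]\label{th:price}
Under Assumption~\ref{ass:1},
\begin{align}
\frac{F(5\varepsilon)-2}{4(p+1)}&\le\Wr(\varepsilon)\le C\ell^6\big(1+F(c\varepsilon/\ell)\big),\label{eq:reg}\\
\frac{c\,F(4\sqrt\varepsilon)}{\ell}&\le\Wf(\varepsilon)\le C\ell^3\big(1+F(c\sqrt\varepsilon/\ell)\big).\label{eq:free}
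\end{align}
Consequently, for every fixed unit $\varphi$,
\begin{equation}\label{eq:exponent}
\limsup_{\varepsilon\to0}\frac{\log\Wr(\varepsilon)}{\log(1/\varepsilon)}
=2\limsup_{\varepsilon\to0}\frac{\log\Wf(\varepsilon)}{\log(1/\varepsilon)}
=\limsup_{\tau\to0}\frac{\log(1+F(\tau))}{\log(1/\tau)}\in[0,2].
\end{equation}
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:reg} follows from Theorem~\ref{th:main} and \eqref{eq:W0}. For the lower bound, take a regularizer as in the definition of $\Wr$, fix the inputs, and let $y^{(l)}\to y$. Comparison with one fixed parameter shows that the corresponding minimizers lie in a compact sublevel set of $g$. Each of their accumulation points is a minimizer for $y$. Since the fitted values for $y$ are unique, the fitted values for $y^{(l)}$ converge to them. The fit is thus continuous in the labels, and Proposition~\ref{prop:lower} applies.

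For the upper bound in \eqref{eq:free}, note that $L_Z$ attains its minimum on $K$, because the value vectors of $K$ form a compact set. Apply Lemma~\ref{lem:sparse} to a minimizer, with $\tau:=c\sqrt\varepsilon/\ell$ and $c$ so small that the loss increases by at most $\varepsilon$. Then use \eqref{eq:H}.

For the lower bound in \eqref{eq:free}, let $W:=\Wf(\varepsilon)$, $\tau:=4\sqrt\varepsilon$, and $n:=F(\tau)$. We may assume $n\ge1$. Choose $n$ inputs on which $K$ realizes $[-\tau,\tau]^n$. By Hoeffding's inequality and a greedy choice, there are at least $e^{n/8}$ label vectors in $\{\pm\tau\}^n$ that differ pairwise in at least $n/4$ entries. Their mutual distances are at least $\tau$. Each is within $\sqrt{2\varepsilon}$ of some $\psi(\alpha,\cdot)$ with $\sum_ia_i\le1/\varepsilon$. These functions therefore have mutual distances greater than $\sqrt\varepsilon$. For such parameters,
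\[
\sup_X|\psi(\alpha,\cdot)-\psi(\alpha',\cdot)|\le|a-a'|_1+\Lambda\varepsilon^{-1}\max_i\rho(u_i,u_i').
\]
The admissible functions thus fall into at most $(C\Lambda\varepsilon^{-3/2})^{(p+1)W}$ classes of diameter at most $\sqrt\varepsilon$. It follows that $n\le C\ell W$.

Finally, $F$ is nonincreasing and $\log\ell=o(\log(1/\varepsilon))$. So \eqref{eq:reg}, \eqref{eq:free}, and \eqref{eq:F} imply \eqref{eq:exponent}.
\end{proof}

\section{Application to Neural Networks}\label{sec:6}

\subsection{Deep Networks}

Consider a feedforward network with Lipschitz activations and a scalar affine output layer, and restrict its weights and biases to a ball centred at the origin. The network is bounded and Lipschitz on the product of this ball with $X$. Negating the output layer negates the function. After rescaling the parameters and the output, it is therefore a unit in the sense of Assumption~\ref{ass:1}, and Theorems~\ref{th:main} and~\ref{th:price} apply.

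For ReLU networks, homogeneity lets us pass from cone-local to ordinary local minimizers. Let $\sigma(t):=\max(0,t)$, let $q\ge2$, and let
\begin{equation}\label{eq:net}
\Phi(z,x):=A_q\,\sigma\big(A_{q-1}\cdots\sigma(A_1x)\big),\qquad z=(A_1,\dots,A_q)\in\R^p,
\end{equation}
have a scalar output and the hidden widths $m_1,\dots,m_{q-1}$. As usual, biases can be encoded by a constant input coordinate that is passed on through the layers. We have $\Phi(tz,x)=t^q\Phi(z,x)$ for $t\ge0$. The restriction $\varphi$ of $\Phi$ to the unit sphere satisfies Assumption~\ref{ass:1} with $\Lambda=q$.

\begin{corollary}[Deep ReLU Networks without Spurious Local Minima]\label{cor:deep}
Let $W\ge W_0$ for this unit. Consider the fully connected network of the form \eqref{eq:net} with the hidden widths $Wm_1,\dots,Wm_{q-1}$ and unconstrained weights. There is a continuous coercive penalty on the weights such that, for every data set $Z$ with labels in $[-1,1]$, each local minimizer of the penalized squared loss is global and represents $f_Z$. This function satisfies parts \ref{it:stable} and \ref{it:acc} of Theorem~\ref{th:main}.
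\end{corollary}

\begin{proof}
Divide each hidden layer into $W$ equal blocks. Write the weights as $\omega=(z_1,\dots,z_W,\zeta)$, where $z_i$ contains the weights of the $i$-th parallel subnetwork and $\zeta$ contains the weights between different blocks. For $\zeta=0$ and $z_i=a_i^{1/q}u_i$, the network equals $\psi(\alpha,\cdot)$. The function $g$ in \eqref{eq:g} is a continuous coercive function of $(z_1,\dots,z_W)$. We use the penalty
\[
g(z_1,\dots,z_W)+2q(1+|\omega|)^{2q}|\zeta| .
\]

On the ball $|\omega|\le R$, the network is bounded by $R^q$ and is $qR^{q-1}$-Lipschitz in $\omega$. The loss is thus $q(1+R)^{2q}$-Lipschitz there. If $\zeta\ne0$, then replacing $\zeta$ by $t\zeta$ strictly decreases the objective for every $t\in[0,1)$. Hence the optimal value is that of \eqref{eq:P}, and every local minimizer has $\zeta=0$. Such a minimizer corresponds to a cone-local minimizer of $J_Z$, and Theorem~\ref{th:main} applies.
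\end{proof}

The penalty switches off the connections between different blocks. The accuracy guarantee accordingly refers to combinations of arbitrarily many copies of the smaller network \eqref{eq:net}. For $q=2$, there are no such connections.

\subsection{Shallow Networks}

Let $X$ be the closed unit ball of $\R^d$, and let $\varphi((s,v,b),x):=s\,\sigma(v\cdot x+b)$ for $(s,v,b)$ in the unit sphere of $\R^{d+2}$. Then $\psi$ is a shallow ReLU network with $W$ neurons and biases, and $K$ is the usual variation-norm ball up to constant factors \citep{Bach2017}.

\begin{corollary}[Sharp Exponents]\label{cor:shallow}
For this unit and fixed $d$, up to constants depending on $d$ and powers of $\log(1/\varepsilon)$,
\[
\Wr(\varepsilon)\approx\varepsilon^{-2d/(d+3)},\qquad \Wf(\varepsilon)\approx\varepsilon^{-d/(d+3)} .
\]
\end{corollary}

\begin{proof}
In this proof, constants may depend on $d$. Let $K_0$ be the closed convex hull of the functions $\pm\sigma(v\cdot x+b)$ with $|v|=1$ and $|b|\le1$. A neuron with $|b|>|v|$ is affine on $X$, and $K_0$ contains the functions $1\pm x^{(i)}$ for each coordinate $x^{(i)}$. So $K_0$ and the closure of $K$ contain constant multiples of each other. Taking the closure does not affect $F$. We use two known facts.
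\begin{enumerate}[label=\alph*)]
\item Each $f\in K_0$ is uniformly within $Cm^{-(d+3)/(2d)}$ of a combination of $m$ of the generating neurons whose coefficients have $\ell^1$ norm at most one \citep[Theorem~3]{Siegel2023}.
\item The set $K_0$ contains a ball of the Sobolev space $H^{(d+3)/2}(X)$ centred at zero \citep{Mao2024}.
\end{enumerate}

The set $K$ contains $2^{F(\tau)}$ functions with mutual uniform distances of at least $2\tau$. By a), each is within $\tau/2$ of a network with $m\le C\tau^{-2d/(d+3)}$ neurons and a bounded $\ell^1$ norm. These networks fall into $(C/\tau)^{Cm}$ classes of diameter less than $\tau$. Thus $F(\tau)\le C\tau^{-2d/(d+3)}\log(2/\tau)$.

Conversely, place $M^d$ disjoint copies of a smooth bump of width $c/M$ in $X$, with arbitrary heights in $[-\tau,\tau]$. Their sum has an $H^s$ norm of at most $C_s\tau M^s$. This is a direct computation for integer $s$ and follows by interpolation for all $s\ge0$. By b), we get $F(\tau)\ge c\tau^{-2d/(d+3)}$ for small $\tau$. The claim now follows from Theorem~\ref{th:price}.
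\end{proof}

For $d=1$, the scheme is a free-knot linear spline. Up to logarithms, $\varepsilon^{-1/4}$ knots are then needed for accuracy $\varepsilon$, and $\varepsilon^{-1/2}$ knots for a well-posed training problem of that accuracy.

\begin{remark}[Symmetry Has to Be Broken]
Ordinary weight decay cannot replace \eqref{eq:g} at any fixed width. Consider bias-free shallow ReLU networks in the plane and a regularizer that is invariant under rotations of the input weights. Let the inputs be the vertices of a regular $n$-gon on the unit circle with $n>4W$, and let all labels equal one. A unique fit must be constant on the vertices. The network is linear on each of at most $2W$ sectors, and one of them contains three vertices. The constant is therefore zero. A single neuron improves on the zero function by an amount independent of $n$, so this fit is not $\varepsilon$-accurate for small $\varepsilon$.
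\end{remark}

\section{Concluding Remarks}\label{sec:7}

For bounded labels, the instability found by \citet{Christof2021} can be removed without making the model as large as the data set. What the width has to exceed is the number of labels that the model can memorize at the scale of the regularization. Theorem~\ref{th:price} shows that this much overparameterization is also necessary, up to logarithms. Some bound on the labels cannot be avoided. For labels in $[-R,R]$, $R\ge1$, the proof of Proposition~\ref{prop:lower} gives the same inequality with $F(5\varepsilon/R)$, which tends to infinity with $R$ unless the units span a finite-dimensional space.

These results concern well-posedness and the shape of the landscape, not running time. The regularizer is specified by $N$ random prices, and $N$ is exponential in $p$. Finding the direction in which an inactive unit should be reactivated is a global search over $U$. For units that are not homogeneous, ordinary local minimizers with inactive units may still fail to be global, although no barrier separates them from a solution.

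Two questions remain open. We have not optimized the powers of $\ell$, and they hide the trade-off for units whose capacity grows only polylogarithmically. We also do not know whether a regularizer with the properties of Theorem~\ref{th:main} can be evaluated in time polynomial in $\ell$ and $1/\varepsilon$.

\end{document}
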